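# Approximate Nearest-Neighbor Capability of Small Two-Hidden-Layer Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sigmoid network with two hidden layers and $O(\sqrt N)$ hidden neurons can store $N$ samples, but this guarantee says nothing about new inputs. This paper shows that two hidden layers of size sublinear in $N$ can reproduce an approximate nearest-neighbor rule on the whole input space. Fix $c>1$, $\epsilon>0$, and the number of classes. For samples in $\mathbf R^n$, a noniterative randomized algorithm builds a network that returns, at every input, the class of a sample at most $(1+\epsilon)c$ times as far away as the nearest one. It has $n^{3/2}N^{1/2+1/(c^2+c^{-2})}$ hidden neurons, up to factors polylogarithmic in $n$, $N$, and the ratio of the largest to the smallest sample distance. The power of $N$ falls to $1/2$ for $c=\sqrt{\ln N}$, and also for approximation factors near one on data of low doubling dimension. For two classes in fixed dimension, $O(\sqrt N)$ neurons attain the factor $1+\epsilon$ on arbitrary distinct samples. This last order is optimal, and one hidden layer cannot attain it.**

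***Index Terms*—Feedforward networks, generalization, nearest neighbor, neural quantizer, robust memorization, storage capacity.**

## I. Introduction

A CLASSIFIER is expected 1) to reproduce its training samples and 2) to give sensible answers between them. For the first task, remarkably few neurons are needed. Huang [1] proved that a two-hidden-layer feedforward network (TLFN) with $m$ outputs and $2\sqrt{(m+2)N}$ sigmoid hidden neurons learns any $N$ distinct samples with arbitrarily small error.

Huang, Zhu, and Siew [2] developed this construction into a real-time learning algorithm. Their aim was good generalization without iterative training, and their experiments compare the network with the nearest-neighbor method. Their theorems, however, concern only the training samples. This leaves a basic question: can a network of this depth and size be guaranteed to generalize as the nearest-neighbor rule does?

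Later results on storage, such as [3]–[5], also concern the samples alone. Networks that imitate the nearest-neighbor rule [6], [7] spend at least one neuron on each sample. Robust memorization [8]–[10] requires the correct class on a ball around each sample. Sublinear sizes are obtained in [10] when the radius is a vanishing fraction of the distance between classes, but for a constant fraction these constructions use at least order $N$ neurons. For functions resolved on a uniform grid, square-root width is available with three hidden layers [11].

There are two obstacles. First, Huang's network groups the samples along a single direction, so an input and its nearest sample usually fall into different groups. Second, a multidimensional partition appears to use up both hidden layers just to identify the group, leaving none to examine its members.

This paper overcomes both. Call a network *$c$-correct* at an input if it returns the class of a sample at most $c$ times as far away as the nearest one. Put

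$$\alpha=\alpha(c)=\frac12+\frac1{c^2+c^{-2}},\tag{1}$$

so that $\alpha<1$ for every $c>1$. In the following list, $m$ and $\epsilon$ are fixed, and $\tilde O$ hides factors polylogarithmic in $n$, $N$, and the spread of the samples.

1) A TLFN with $\tilde O(n^{3/2}N^\alpha)$ hidden neurons can be made $(1+\epsilon)c$-correct on all of $\mathbf R^n$ (Theorem III.1). For $c=\sqrt{\ln N}$, the size is $\tilde O(n^{3/2}\sqrt N)$.
2) The dependence on $n$ disappears if a set of inputs of small probability is exempted (Corollary III.1).
3) If the doubling dimension of the samples is at most about $\ln N/\ln\ln N$, then $\tilde O(n^{3/2}\sqrt N)$ neurons give any fixed factor greater than one (Theorem IV.1).
4) For two classes and fixed $n$, $O(\sqrt N)$ neurons give the factor $1+\epsilon$, with no logarithm and no dependence on the spread (Theorem IV.2). Storage alone requires this order.

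To our knowledge, no bound sublinear in $N$ was previously available for a TLFN with a constant-factor guarantee on general multidimensional data.

Several ingredients have predecessors. Searching through representatives with lists of nearby samples is standard; see [12]. So is the reduction to a sequence of radii [13]. Random perturbations were used for searching in [14], and selection by competing exponential variables is used in [15]. The exponent underlying (1) is that of the data-independent filters of [16], [17]. Joining polynomials through dominant exponential terms is the idea of Viro's patchworking [18], and Section IV-B uses a box decomposition in the manner of [19]. The contributions here are a second-layer neuron that both selects a group and tests one of its members, and partitions that such neurons can use at every input.

This paper is organized as follows. Section II reviews Huang's network and states the problem. Section III develops the learning algorithm. Section IV treats data of low dimension. Section V compares the sizes with lower bounds, and Section VI concludes.

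## II. Review of Huang's Network and the Nearest-Neighbor Rule

### A. Basic Structure

All hidden neurons use $g(u)=1/(1+e^{-u})$. Connections join consecutive layers only, and the outputs $O_1,\ldots,O_m$ are affine functions of the second hidden layer.

Huang's network sorts the samples by a random projection and cuts them into $L$ groups of $K=N/L$. Each group owns $m$ second-layer neurons, which a two-neuron quantizer inhibits outside the group's slab. All groups share $K$ further first-layer neurons. Balancing $K$ against $L$ gives the square root.

The network below exchanges these roles. First-layer neurons belong to groups. Each second-layer neuron belongs to one *position* within a group and serves all the groups.

### B. Correctness on New Inputs

Let $x_1,\ldots,x_N\in\mathbf R^n$, $N\ge3$, be distinct samples with classes in $\{1,\ldots,m\}$, where $m\ge2$ and every class occurs. Norms are Euclidean, and $d(x)=\min_i\|x-x_i\|$. A network is *$c$-correct at $x$* if every $k$ maximizing $O_k(x)$ is the class of a sample within distance $c\,d(x)$ of $x$. A network that is $c$-correct everywhere classifies every training sample correctly.

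Choose the origin and the unit of length so that

$$x_1=0,\qquad 1\le\|x_i-x_j\|\le\Delta\quad(i\ne j).\tag{2}$$

The number $\Delta$ bounds the *spread*. Statements about running time and word length assume that the data are given in this form, together with $\Delta$. For $0<\epsilon\le1$, set

$$D=2\Delta/\epsilon,\qquad \Omega=\{x:\|x\|\le D\},\qquad \Pi=nmN\Delta/\epsilon .$$

If $x\notin\Omega$, then $d(x)\ge\Delta/\epsilon$, so every sample lies within $d(x)+\Delta\le(1+\epsilon)d(x)$ of $x$. Thus every network is $(1+\epsilon)$-correct outside $\Omega$, and only inputs in $\Omega$ need attention. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## III. Proposed Learning Algorithm

### A. Neural Quantizers From the Tail of the Sigmoid

A *quantizer of size $(L,K)$* consists of affine functions $s_1,\ldots,s_L$, called scores, and groups $V^{(1)},\ldots,V^{(L)}$ of at most $K$ samples each. Groups may overlap. An input $x$ *selects* $p$ if

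$$s_p(x)\ge s_q(x)+1\quad\text{for all }q\ne p.\tag{3}$$

The samples in $V^{(p)}$ are then *retrieved at $x$*. When $L=1$, every input selects the only group.

*Lemma III.1:* Let $\Omega$ be a ball of any radius $D\ge1$ about the origin. Let $s_1,\ldots,s_L$ be affine, $0<\kappa\le1$, and $0<\eta\le1/2$. There is a first hidden layer of $(2n+1)L$ neurons with the following property. Given any functions

$$Q_p(x)=\varrho_p-\|x-y_p\|^2,\qquad y_p\in\Omega,\quad|\varrho_p|\le16D^2,$$

there is a single second-layer neuron $o$ such that, for $x\in\Omega$:

1) $o(x)\le\eta$ if $Q_p(x)\le-\kappa$ for all $p$;
2) $o(x)\ge1-\eta$ if $x$ selects $p$ and $Q_p(x)\ge\kappa$.

If $n,L,D,1/\kappa,\ln(1/\eta)$, and the absolute values of the score coefficients are at most $Z\ge2$, the weights may be floating-point numbers with $O(\log Z)$ bits of mantissa and exponent.

*Proof:* Write $x(\nu)$ for the $\nu$th coordinate. Put $h=\sqrt\kappa/(4D^2)$ and

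$$\tilde Q_p(x)=\varrho_p-\frac1{h^2}\sum_{\nu=1}^n\Big(2\cosh\big(h(x(\nu)-y_p(\nu))\big)-2\Big).$$

On $\Omega$, the arguments of $\cosh$ are at most $1/2$ in absolute value. Since $|2\cosh u-2-u^2|\le u^4/10$ for $|u|\le1$, we have $|\tilde Q_p-Q_p|\le h^2(2D)^4/10=\kappa/10$.

Let $v$ range over the zero vector and the $2n$ vectors of length $h$ along the axes. Expanding $\cosh$ gives

$$\tilde Q_p(x)=\sum_v\beta_{p,v}\,e^{v\cdot x}.$$

Because $|\varrho_p|\le h^{-2}$, the absolute values of these terms sum to at most $S=6n/h^2$ on $\Omega$. Also, $1\le|\beta_{p,v}|\le S$.

Set $T=\ln(100LD^2/\kappa)$. The first-layer neurons are

$$g_{p,v}(x)=g\big(Ts_p(x)+v\cdot x-M\big),$$

where $M$ is the least number that makes every argument at most $\ln(\kappa/(10S))$ on $\Omega$. They do not depend on the $Q_p$.

Put $\psi_p(x)=e^{Ts_p(x)-M}$. Since $g(u)=e^u(1-g(u))$ and $g(u)<e^u$, the value $g_{p,v}(x)$ equals $\psi_p(x)e^{v\cdot x}$ up to relative error $\kappa/(10S)$. Hence

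$$F(x):=\sum_{p,v}\beta_{p,v}\,g_{p,v}(x)=\sum_p\psi_p(x)\big(Q_p(x)+e_p(x)\big)\tag{4}$$

with $|e_p|\le\kappa/5$. Only the weaker bound $|e_p|\le\kappa/2$ will be used.

Let $\psi_*>0$ be the minimum of all the $\psi_p$ on $\Omega$. In case 1, every term on the right of (4) is negative, and $F\le-\kappa\psi_*/2$. In case 2, we have $\psi_q\le e^{-T}\psi_p$ and $|Q_q+e_q|\le21D^2$ for $q\ne p$. Therefore

$$F\ge\psi_p\big(\kappa/2-21D^2Le^{-T}\big)\ge\kappa\psi_*/4 .$$

The neuron $o=g(UF)$ with $U=4\ln(1/\eta)/(\kappa\psi_*)$ has both properties.

Under the last hypothesis, the first-layer weights and the logarithms of the numbers $|U\beta_{p,v}|$ have magnitude at most $Z^{O(1)}$. Round the first-layer weights to absolute accuracy $Z^{-C}$ and the second-layer weights to relative accuracy $Z^{-C}$. The function $\ln g$ is 1-Lipschitz. For a large constant $C$, each term $U\beta_{p,v}g_{p,v}$ therefore changes by a relative amount at most $\kappa/(10S)$, and $|e_p|\le\kappa/2$ still holds. ■

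*Remark 1:* The sum (4) is an unnormalized mixture. The network never computes which group has been selected, and it never divides by $\sum_p\psi_p$. Neither operation is needed to determine the sign of $F$. This is why two hidden layers suffice.

### B. Determination of the Output Weights

*Lemma III.2:* Suppose quantizers of sizes $(L_a,K_a)$ are given. There is a TLFN with hidden layers of sizes

$$H_1=(2n+1)\sum_aL_a,\qquad H_2=mJ\sum_aK_a,\qquad J=O(\epsilon^{-1}\ln\Pi),$$

with the following property. If $x\in\Omega$ and some quantizer retrieves a sample $y$ at $x$, then every class maximizing $O_k(x)$ has a sample within $(1+\epsilon)\|x-y\|$ of $x$.

*Proof:* Put $r_l=\frac14(1+\epsilon/3)^l$, and let $J$ be the least integer with $r_{J-1}\ge2D$. Then $r_J\le4D$. Let $\Lambda$ be the least power of two with $\Lambda\ge8H_2$. Set $\kappa=\epsilon/48$ and $\eta=\Lambda^{-J}$. Note that $(r_{l+1}^2-r_l^2)/2\ge\kappa$.

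Give each quantizer the first layer of Lemma III.1. Create one second-layer neuron for each quantizer, position $j$, class $k$, and level $0\le l<J$, as follows. If the $j$th sample of $V^{(p)}$ exists and has class $k$, take it as $y_p$ and put $\varrho_p=(r_l^2+r_{l+1}^2)/2$. Otherwise put $y_p=0$ and $\varrho_p=-1$. Connect this neuron to $O_k$ with weight $\Lambda^{-l}$.

Let $l$ be the least index with $\|x-y\|\le r_l$. By property 2 of Lemma III.1, the output for the class of $y$ is at least $\Lambda^{-l}/2$.

If class $k$ has no sample at distance less than $r_{l+1}$ from $x$, property 1 applies to all its neurons of level at most $l$. Thus

$$O_k(x)\le H_2(\eta+\Lambda^{-l-1})\le\Lambda^{-l}/4 .$$

Every maximizing class therefore has a sample at distance less than $r_{l+1}$. If $l\ge1$, then $r_{l+1}=(1+\epsilon/3)^2r_{l-1}<(1+\epsilon)\|x-y\|$. If $l=0$, that sample is $y$ itself, by (2) and $r_0+r_1<1$. ■

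### C. Appropriate Selection of Scores and Groups

It remains to find small quantizers that retrieve a good sample at every input. Assume $1<c\le\sqrt{\ln N}$. Larger values are unnecessary, since $N^\alpha\le e\sqrt N$ at the upper end. Define

$$K=\lceil17\sqrt n\,N^\alpha\rceil,\qquad L=\lceil N^\alpha/\sqrt n\,\rceil,$$

$$A=(2\alpha-1)\ln N,\qquad\Gamma=\sqrt{2\ln(16N)},\qquad\delta=\frac1{10\Gamma^2}.$$

Then $1\le A\le\ln N$. The *noise levels* form a geometric sequence of ratio $1+\delta$. It starts at $1/(4c\sqrt{2A})$ and ends with its first term that is at least $4D\Gamma$. There are $O(\ln^2\Pi)$ levels.

Let $P$ be a subset of the samples with $|P|>K$. A *random quantizer at level $\sigma$* is drawn as follows. Independently for $p=1,\ldots,L$, obtain $z_p$ by adding Gaussian noise of covariance $\sigma^2I$ to a uniformly chosen point of $P$. Draw independent exponential variables $E_p$ of mean one. Let $V^{(p)}$ consist of the $K$ points of $P$ nearest to $z_p$, and put

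$$s_p(x)=\frac{z_p\cdot x}{\sigma^2}-\ln\sum_{y\in P}\exp\Big(\frac{2z_p\cdot y-\|y\|^2}{2\sigma^2}\Big)-\ln E_p.\tag{5}$$

Call $y\in P$ *exposed at $x$* if at most $N^\alpha$ points of $P$ lie within distance $c\|x-y\|$ of $x$.

*Lemma III.3:* Let $x\in\Omega$, and let $y$ be exposed at $x$. Let $f_\sigma$ be the probability that, in a random quantizer at level $\sigma$, some group containing $y$ has a score at $x$ exceeding all other scores by at least 2. Then

$$\sum_\sigma f_\sigma\ge\frac1{36}.$$

*Proof:* Let $\phi$ be the density of the noise, and let $\pi(z)=|P|^{-1}\sum_{x_i\in P}\phi(z-x_i)$ be the density of $z_p$. Put $w(z)=\phi(z-x)/\pi(z)$. Call $z$ *good at level $\sigma$* if $w(z)\le L$ and $y$ belongs to the group of $K$ points nearest to $z$. Let $\xi$ be a standard Gaussian vector. The proof has three steps.

*Step 1: reduction to good points.* By (5), $s_p(x)$ differs from $\ln(w(z_p)/E_p)$ by a quantity independent of $p$. Given the centers, group $p$ wins by at least 2 with probability

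$$\frac{w(z_p)}{w(z_p)+e^2\sum_{q\ne p}w(z_q)},$$

by the formula for the minimum of independent exponential variables. Each $w(z_q)$ has mean one. By Jensen's inequality, the probability given $z_p$ alone is at least $w(z_p)/(w(z_p)+e^2L)$. The events for different $p$ are disjoint, so

$$f_\sigma\ge L\int_{\rm good}\frac{\pi(z)w(z)}{w(z)+e^2L}\,dz\ge\frac19\Pr\{x+\sigma\xi\text{ is good at level }\sigma\}.\tag{6}$$

It suffices to show that, with probability at least $1/4$, the point $x+\sigma\xi$ is good for at least one level $\sigma$.

*Step 2: a level with few competitors.* For $x_i\in P$, put $u_i=\|x_i-x\|/\sigma$. Let $\gamma_i$ be the component of $\xi$ along $x_i-x$, using any fixed direction if $x_i=x$. Each $\gamma_i$ is standard normal. For $z=x+\sigma\xi$, define

$$a_i(\sigma)=\frac{\|z-x_i\|^2-\|z-x\|^2}{2\sigma^2}=\frac{u_i^2}2-u_i\gamma_i .$$

The group of $z$ consists of the $K$ points with the smallest $a_i$, and

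$$w(z)=|P|\Big/\sum_{x_i\in P}e^{-a_i(\sigma)}.\tag{7}$$

Let $B(\sigma)$ be the number of points of $P$ with $a_i(\sigma)\le A$.

Put $r=\max\{\|x-y\|,1/(4c)\}$. At most $N^\alpha$ points of $P$ lie within $cr$ of $x$, either by exposure or by (2). Let $\sigma_*$ be the smallest level that is at least $r/\sqrt{2A}$. At this level, every other point has $u_i\ge c\sqrt{2A}/(1+\delta)$.

The inequality $a_i\le A$ is equivalent to $\gamma_i\ge u_i/2-A/u_i$, whose right side increases with $u_i$. With $c'=\max\{1,c/(1+\delta)\}$, the Gaussian tail bound gives, for each of these other points,

$$\Pr\{a_i(\sigma_*)\le A\}\le\exp\Big(-\frac A4\Big(c'-\frac1{c'}\Big)^2\Big).$$

This is trivial if $c'=1$. Now $c'^2+c'^{-2}\ge(1-2\delta)(c^2+c^{-2})$ and $A(c^2+c^{-2})=2\ln N$. The bound is therefore at most $N^{\alpha-1+\delta}\le2N^{\alpha-1}$. By Markov's inequality, with probability at least $7/8$,

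$$B(\sigma_*)\le N^\alpha+16N^\alpha\le K.\tag{8}$$

With probability at least $15/16$, all $|\gamma_i|\le\Gamma$. With probability $1/2$, the component $\gamma_y$ belonging to $y$ is nonnegative. These two events and (8) hold together with probability at least $5/16$. Fix such a $\xi$.

*Step 3: a good level.* At the top level, $u_i\le1/(2\Gamma)$, so every $a_i\le1\le A$ and $B=|P|>K$. Let $\sigma$ be the largest level with $B(\sigma)\le K$. It is not the top level, and (8) gives $\sigma\ge\sigma_*$. Since $\gamma_y\ge0$, we have $a_y(\sigma)\le r^2/(2\sigma^2)\le A$. Hence $y$ belongs to the group of $x+\sigma\xi$.

At the next level $\sigma'=(1+\delta)\sigma$, more than $K$ points have $a_i(\sigma')\le A$. For each of them, $u=\|x_i-x\|/\sigma'$ satisfies $u\le\Gamma+\sqrt{\Gamma^2+2A}\le3\Gamma$. Therefore

$$a_i(\sigma)=(1+\delta)a_i(\sigma')+\frac{\delta(1+\delta)}2u^2\le A+10\delta\Gamma^2=A+1 .$$

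By (7), $w(x+\sigma\xi)\le Ne^{A+1}/K=eN^{2\alpha}/K\le L$. Thus $x+\sigma\xi$ is good at level $\sigma$. Summing (6) over the levels completes the proof. ■

*Lemma III.4:* For any nonempty subset $P$ of the samples, one can draw quantizers with

$$\sum_aL_a=O(\sqrt n\,N^\alpha\ln^3\Pi),\qquad\sum_aK_a=O(n^{3/2}N^\alpha\ln^3\Pi)\tag{9}$$

so that the following hold with probability at least $7/8$. All score coefficients have magnitude at most $\Pi^{O(1)}$, and for every $x\in\Omega$, every point of $P$ exposed at $x$ is retrieved at $x$.

*Proof:* If $|P|\le K$, use one quantizer with score zero and the single group $P$.

Otherwise $K<N$, so $\sqrt n\le N^\alpha$ and $L\le2N^\alpha/\sqrt n$. Let $0<\zeta<1/3$, and draw

$$R=\big\lceil36\ln\big(16N(3D/\zeta)^n\big)\big\rceil\tag{10}$$

independent random quantizers at each level.

For each $y\in P$, take a maximal $\zeta$-separated subset of $\{x\in\Omega:y\text{ is exposed at }x\}$. By comparison of volumes, it has at most $(3D/\zeta)^n$ points. For one such point, Lemma III.3 bounds the probability that no quantizer retrieves $y$ with margin 2 by $e^{-R/36}$. Hence all these pairs succeed with probability at least $15/16$.

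Every noise level and its reciprocal are at most $\Pi^{O(1)}$. By (5), so is the expected magnitude of every score coefficient. By Markov's inequality, with probability at least $15/16$ the magnitudes of all coefficients sum to at most $(\Pi\ln(1/\zeta))^{O(1)}$.

Take $\zeta=\Pi^{-C}$, with $C$ an absolute constant so large that this bound is at most $1/(2\zeta)$. Moving an input by at most $\zeta$ then changes each score by at most $1/2$. Margin 2 on the separated set therefore implies (3) wherever $y$ is exposed in $\Omega$. Finally, $R=O(n\ln\Pi)$, which gives (9). ■

### D. The Algorithm and Its Guarantee

**The Proposed Algorithm**

**Input:** labeled samples satisfying (2), and the numbers $\Delta$, $c$, and $\epsilon$.

step 1: **Grouping the samples.**

a) Draw the quantizers of Lemma III.4, with $P$ the set of all samples.

b) Add a quantizer with score zero and one group, formed by $\lceil(n+3)N^{1-\alpha}\ln(N+1)\rceil$ independent uniform draws from the samples.

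step 2: **Determination of the hidden layers.** Compute the weights by the formulas of Lemma III.1, for the functions $Q_p$ specified in Lemma III.2.

step 3: **Determination of the output layer.** Connect each neuron of class $k$ and level $l$ to $O_k$ with weight $\Lambda^{-l}$.

*Theorem III.1:* Let the samples satisfy (2), and let $1<c\le\sqrt{\ln N}$ and $0<\epsilon\le1$. The algorithm produces a sigmoid TLFN with at most

$$\bar H=C\,m\,\epsilon^{-1}n^{3/2}\,N^{\frac12+\frac1{c^2+c^{-2}}}\,\ln^4\Pi$$

hidden neurons, where $C$ is an absolute constant. With probability at least $3/4$, all of the following hold.

1) The network is $(1+\epsilon)c$-correct at every $x\in\mathbf R^n$.
2) It is $(1+\epsilon)$-correct at every $x$ that has at most $N^\alpha$ samples within distance $c\,d(x)$.
3) Its weights can be rounded to floating-point numbers of $O(\log\Pi)$ bits without affecting 1) or 2).

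Training takes $O((N+n)\bar H)$ operations, counting arithmetic, comparisons, elementary functions, and random draws at unit cost.

*Proof:* Euclidean balls have VC dimension $n+1$. By Sauer's lemma, they cut out at most $(N+1)^{n+1}$ subsets of the samples. The group in step 1b misses a given subset of more than $N^\alpha$ samples with probability at most $(N+1)^{-n-3}$. With probability at least $15/16$, it therefore meets every ball containing more than $N^\alpha$ samples. This event and that of Lemma III.4 hold together with probability greater than $3/4$.

Let $x\in\Omega$. If at most $N^\alpha$ samples lie within $c\,d(x)$, a nearest sample is exposed and hence retrieved. Otherwise, step 1b retrieves a sample within $c\,d(x)$. Lemma III.2 gives 1) and 2) on $\Omega$, and Section II-B gives them elsewhere.

The size follows from (9), Lemma III.2, and $1-\alpha\le\alpha$. Statement 3) follows from Lemma III.1 with $Z=\Pi^{O(1)}$, since the output weights are powers of two with exponents of magnitude $\Pi^{O(1)}$.

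With linear-time selection, each center's group and score cost $O(Nn)$ operations, and there are $O(\bar H/n)$ centers. Each hidden neuron has $O(N+n)$ incoming weights, because $(2n+1)L\le6\sqrt n\,N^\alpha<N$ whenever random centers are drawn. This gives the running time. ■

*Remark 2:* Let $b_i$ be the distance from $x_i$ to the nearest sample of another class. By the triangle inequality, a $c'$-correct network returns the class of $x_i$ throughout the open ball of radius $b_i/(c'+1)$ about $x_i$. Radii greater than $b_i/2$ are impossible in general. Theorem III.1 thus gives robust memorization at *every* fixed fraction below one of the radii $b_i/2$, with an exponent of $N$ smaller than one. For example, $\alpha(2)<0.74$ and $\alpha(3)<0.61$.

*Remark 3:* The saving is in neurons. The number of connections is not sublinear in $N$. Also, although the weights have short floating-point descriptions, those of the second layer may have magnitude $\exp(\Pi^{O(1)})$.

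*Corollary III.1:* Under the hypotheses of Theorem III.1, let $\mu$ be any distribution of test inputs and let $0<\eta<1/2$. There is a sigmoid TLFN with

$$O\Big(m\,\epsilon^{-4}N^\alpha\ln^6\frac{mN\Delta}{\epsilon\eta}\Big)$$

hidden neurons that is $(1+\epsilon)^2c$-correct outside a set of $\mu$-measure at most $\eta$.

*Proof:* The Johnson–Lindenstrauss lemma [20] provides a random linear map $G$ into dimension $O(\epsilon^{-2}\ln(N/\eta))$ such that, for any given $N+1$ points, all their distances are multiplied by factors in $[1,1+\epsilon]$ with probability at least $1-\eta$.

Apply it to the samples together with a test input. By Fubini's theorem, some $G$ has this property for a set of test inputs of measure at least $1-\eta$. Apply Theorem III.1 to the points $Gx_i$, with $2\Delta$ in place of $\Delta$, and absorb $G$ into the first-layer weights. ■

## IV. Problems of Low Dimension

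### A. Low Intrinsic Dimension

The samples have *doubling dimension at most $\tau$* if every subset of them can be covered by at most $2^\tau$ subsets of at most half its diameter. For such data, $c$ can be made large without loss of accuracy.

*Theorem IV.1:* Under the hypotheses of Theorem III.1, suppose the doubling dimension is at most $\tau$ and $(16c/\epsilon)^\tau\le\sqrt N$. Then there is a sigmoid TLFN with $O(m\epsilon^{-1}n^{3/2}N^\alpha\ln^5\Pi)$ hidden neurons and $O(\log\Pi)$-bit weights that is $(1+\epsilon)^2$-correct on $\mathbf R^n$. In particular, $N^\alpha$ may be replaced by $\sqrt N$ if

$$\tau\le\frac{\ln N}{\ln\ln N+2\ln(16/\epsilon)}.$$

*Proof:* For each power of two $\ell$ with $1\le\ell\le D$, let $P_\ell$ be a maximal subset of the samples with pairwise distances at least $\ell$. Thus $P_1$ contains all samples. Take quantizers satisfying Lemma III.4 for every $P_\ell$, and apply Lemma III.2 to all of them together. The size and word length follow as before.

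Let $x\in\Omega$. If $\epsilon d(x)<1$, take $\ell=1$. Otherwise choose $\ell$ with $\ell\le\epsilon d(x)<2\ell$. In both cases, some $y\in P_\ell$ satisfies

$$\|x-y\|\le(1+\epsilon)d(x)<4\ell/\epsilon .$$

The points of $P_\ell$ within $c\|x-y\|$ of $x$ form a set of diameter less than $8c\ell/\epsilon$. Halving diameters $\lceil\log_2(8c/\epsilon)\rceil$ times covers this set by at most $(16c/\epsilon)^\tau\le N^\alpha$ sets of diameter less than $\ell$. Each contains at most one point of $P_\ell$. Hence $y$ is exposed in $P_\ell$ and is retrieved, and Lemma III.2 gives correctness.

For the last assertion, take $c=\sqrt{\ln N}$. ■

### B. Fixed Input Dimension

In fixed dimension, the order of Huang's bound is retained exactly.

*Theorem IV.2:* For every $n$ and $0<\epsilon\le1$, there is a constant $C(n,\epsilon)$ with the following property. Any $N$ distinct samples from two classes in $\mathbf R^n$ admit a sigmoid TLFN with real weights and at most $C(n,\epsilon)\sqrt N$ hidden neurons that is $(1+\epsilon)$-correct on $\mathbf R^n$.

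*Proof:* Constants in this proof may depend on $n$ and $\epsilon$, but not on $\Delta$. Let $d_k(x)$ be the distance from $x$ to class $k$, and put

$$X=\{x:d_2(x)>(1+\epsilon)d_1(x)\}\subseteq\Omega .$$

It suffices to return class 1 on $X$ and class 2 on $\{x\in\Omega:d_2(x)\le d_1(x)\}$. Elsewhere, either answer is correct.

*Step 1: covering $X$ by cubes.* Dyadic cubes are those obtained by repeatedly halving all sides of $Y=[-2D,2D]^n$. For a sample $x_i$ of class 1, put $b_i=d_2(x_i)$. Let $X_i$ be the part of $X$ where $x_i$ is a nearest sample of class 1.

For $x\in X_i$ and $u=\|x-x_i\|$, we have $(1+\epsilon)u<d_2(x)\le u+b_i$. Thus $u<b_i/\epsilon$, and

$$d_2(x)-d_1(x)\ge\max\{\epsilon u,\ b_i-2u\}\ge\epsilon b_i/3.\tag{11}$$

Choose a dyadic diameter $\ell_i\in(\epsilon b_i/60,\ \epsilon b_i/30]$. Take all closed dyadic cubes of this diameter that come within $\ell_i$ of a point of $X_i$. There are $O(1)$ for each $i$.

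Retain only the maximal cubes. This leaves $M=O(N)$ cubes with disjoint interiors. They cover every point within $\ell_*=\min_i\ell_i$ of a point of $X$. The function $d_2-d_1$ is 2-Lipschitz. By (11), a retained cube with center $y$ and diameter $\ell$ therefore satisfies

$$d_1(x)<d_2(x)\quad\text{whenever }\|x-y\|\le2\ell.\tag{12}$$

*Step 2: grouping the cubes.* Bisect $Y$ along the coordinates in cyclic order, stopping at retained cubes and at boxes containing none. This gives a finite binary tree of boxes.

Put $K_0=\lceil\sqrt M\rceil$. Repeatedly mark a lowest box containing at least $K_0$ unassigned cubes, and assign those cubes to it. Each batch has at most $2K_0$ cubes, and fewer than $K_0$ remain at the end. Then mark the root and all lowest common ancestors of marked boxes. Finally, whenever a marked box has marks in both of its child subtrees, mark its two children.

There are $O(\sqrt N)$ marked boxes. The *own cubes* of a marked box are those lying in none of its marked proper descendants. They belong to one batch or to the remainder, so there are at most $2K_0$ of them.

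Construct a decision tree with three cases at a marked box.

1) If it has no marked proper descendant, stop.
2) If both children are marked, test the bisecting hyperplane and enter the appropriate child.
3) Otherwise it has exactly one maximal marked proper descendant. Test the $2n$ faces of that descendant in turn. Stop if the input is found to lie outside it, and enter it otherwise.

At each stop, the group consists of the own cubes of the current box. There are $O(\sqrt N)$ leaves. Let $\mathcal H$ be the finite set of hyperplanes containing faces of boxes. A point of a retained cube that avoids $\mathcal H$ reaches a leaf whose group contains that cube.

*Step 3: converting the tree to scores.* Choose $\zeta>0$ so that $2n^{3/2}\zeta\le\ell_*/2$ and distinct parallel hyperplanes of $\mathcal H$ are more than $(2n+2)\zeta$ apart.

Let $f_{p,j}$ be the signed distance to the $j$th hyperplane on the path to leaf $p$, positive on the side that the path takes. Define

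$$s_p(x)=\Theta\sum_j\theta^jf_{p,j}(x).$$

Suppose $x\in Y$ is at least $\zeta$ from all of $\mathcal H$ and reaches $p$. If the path to $q$ first diverges at test $j$, then

$$s_p(x)-s_q(x)\ge\Theta\,\theta^j\Big(2\zeta-\frac{8D\theta}{1-\theta}\Big).$$

Choose $\theta>0$ small and then $\Theta$ large. Every such $x$ now selects its own leaf.

To handle the remaining inputs, use the $n+1$ families of scores

$$x\mapsto s_p(x^{(a)}),\qquad x^{(a)}=x+2a\zeta(1,\ldots,1),\qquad a=0,\ldots,n .$$

For each coordinate, at most one $a$ places $x^{(a)}$ at distance less than $\zeta$ from a hyperplane of $\mathcal H$ normal to that coordinate. Hence some $x^{(a)}$ is at least $\zeta$ from all of $\mathcal H$.

If $x\in X$, this point lies in a retained cube, since $\|x^{(a)}-x\|\le\ell_*/2$. Thus, in one family, $x$ selects a group containing a cube whose center and diameter satisfy $\|x-y\|\le\ell$.

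*Step 4: the network.* Apply Lemma III.1 on the ball of radius $2D$, with $\kappa=\min\{1,\ell_*^2\}$. For each family and each of the $2K_0$ positions, use

$$Q_p(x)=2\ell^2-\|x-y\|^2$$

for the cube in that position of group $p$. For an empty position, use $-1-\|x\|^2$. This gives $H_2=2(n+1)K_0$ second-layer neurons. Take $\eta=1/(4H_2)$, let $O_1$ be the sum of these neurons, and let $O_2=1/2$.

On $X$, one neuron outputs at least $1-\eta$, so $O_1>O_2$. Where $d_2\le d_1$ in $\Omega$, (12) gives $Q_p\le-\kappa$ for every position and group, so $O_1\le1/4<O_2$. Both hidden layers have $O(\sqrt N)$ neurons. ■

## V. Comparison With Lower Bounds and Earlier Networks

### A. Necessary Size and Depth

Every feedforward network with $H$ hidden neurons and two outputs is contained in one complete acyclic architecture with $W\le(H+n+3)^2$ weights and biases. With one hidden layer, $W=(n+3)H+2$. A network that is $c$-correct everywhere must fit its samples, so two known bounds apply.

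1) Suppose each weight has a $b$-bit description. On any $N$ distinct points, realizing the $2^N-2$ nonconstant labelings requires $W\ge(N-1)/b$.
2) For unrestricted real weights, Sontag [21] proved that a sigmoid architecture realizing every binary labeling of every set of $N$ distinct points has $W\ge(N-1)/2$.

By 2), some samples require $H\ge\sqrt{(N-1)/2}-n-3$ at any depth, and one hidden layer requires order $N/n$ neurons. For fixed $n$ and $\epsilon$, Theorem IV.2 therefore has optimal size up to a constant, and the least depth at which that size is possible.

Suppose instead that $n$, $m$, $1/\epsilon$, and $\ln\Delta$ are polylogarithmic in $N$. By 1), the square-root cases of Theorems III.1 and IV.1 are then optimal up to polylogarithmic factors among networks with polylogarithmic word length.

### B. Summary of Guarantees

Table I collects the bounds for fixed $m$ and $\epsilon$, with $\tilde O$ as in Section I.

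TABLE I
SIZE AND GUARANTEE OF NETWORKS BUILT FROM $N$ SAMPLES

| Construction | Hidden neurons | Guarantee |
|---|---|---|
| Huang [1] | $O(\sqrt N)$ | Training samples |
| Robust memorization [8]–[10], constant ratio | At least order $N$ | A ball about each sample |
| Theorem III.1 | $\tilde O(n^{3/2}N^{\alpha(c)})$ | Factor $(1+\epsilon)c$ at every input |
| Theorem IV.1, low doubling dimension | $\tilde O(n^{3/2}\sqrt N)$ | Factor $(1+\epsilon)^2$ at every input |
| Theorem IV.2, two classes, fixed $n$ | $O(\sqrt N)$ | Factor $1+\epsilon$ at every input |

## VI. Conclusion

The economy of two hidden layers extends from storing samples to classifying new inputs by approximate nearest neighbors. Two constructions make this possible. 1) The exponential tail of the sigmoid lets one second-layer neuron test a sample in whichever group the input selects. 2) Randomly perturbed samples, or nested boxes in fixed dimension, supply groups that affine scores can select. All weights are obtained without iterative training. For two classes in fixed dimension, approximate nearest-neighbor behavior costs only a constant factor more neurons than worst-case storage.

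Two questions are not settled here. For constant $c$ in high dimension, the exponent $\alpha(c)$ has not been shown to be optimal, and the only lower bound given is $1/2$. It also remains open whether the same sizes can be attained with two hidden layers and weights of polynomial magnitude.
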